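# On Survivable Set Connectivity in Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Survivable Set Connectivity problem (SSC) asks for a cheapest subgraph of an $n$-node graph that has $k$ edge-disjoint paths between the two sides of each of $h$ set pairs. Chalermsook, Grandoni and Laekhanukit introduced the problem and attacked it by moving to a tree. There they round a fractional solution without looking at the pairs, at a loss of $O(\log^3 n)$ per round. The hardness known on trees was $\log^{2-\varepsilon}n$. We determine the right exponents for both the problem and the rounding.

- SSC on trees has no $O(\log^{4-\varepsilon}n)$-approximation for any constant $\varepsilon>0$, even when $h\le n$, unless NP has randomized quasi-polynomial time algorithms.
- SSC on trees has a randomized $O(\log^3 n\log(hk))$-approximation with no loss in connectivity. The exponent $4$ is therefore tight for polynomially many pairs.
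- Unconditionally, the cut relaxation has integrality gap $\Omega(\log^4n/(\log\log n)^2)$ on trees. The $O(\log^3 n)$ loss of oblivious rounding is optimal up to a factor $O((\log\log n)^2)$ if arbitrary sets of edges may fail.

On trees of logarithmic height we also determine how the exponent grows from $3$ to $4$ with $k$.

## 1 Introduction

An instance of *Survivable Set Connectivity* (SSC) consists of an undirected graph $G=(V,E)$ on $n$ nodes, edge costs $c\ge0$, an integer $k$, and $h$ pairs $(S_i,T_i)$ of disjoint node sets. We seek a cheapest subgraph with $k$ edge-disjoint $S_i$–$T_i$ paths for every $i$. The case $k=1$ is *Set Connectivity* (SC). If in addition every $S_i$ is the same single node, we obtain *Group Steiner Tree* (GST).

Chalermsook, Grandoni and Laekhanukit [CGL15] showed that SSC on general graphs is hard to approximate within $2^{\log^{1-\varepsilon}n}$. They also gave an algorithm that provides $\Omega(k/\log n)$ paths per pair at $O(\log^4n\,(\frac{\log h}{k}+1))$ times the optimal cost. It embeds a fractional solution into trees and applies an *oblivious* rounding there, which connects a pair around a set of failed edges without knowing either. This rounding has since become a standard tool [CLLZ22, CJ22, CJ24].

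The rounding loses three logarithmic factors. One comes from the group Steiner rounding of Garg, Konjevod and Ravi [GKR00]. Another pays for guessing how much flow turns at a node, and the third pays for the height of the tree. Repeating the rounding until all pairs are served adds a fourth factor, $\log h$.

The lower bound on trees in [CGL15] comes from GST [HK03] and explains only the first and last of these factors. We show that all four are inherent in SSC.

### 1.1 Our Contributions and Techniques

Logarithms are binary, and logarithmic factors in asymptotic bounds are taken to be at least $1$. Trees have no parallel edges.

#### 1.1.1 Inapproximability Results

Our main result is proved in Section 3.

**Theorem 1.1.** *Fix $0<\theta\le1$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, SSC has no randomized quasi-polynomial time $O(\log^{3+\theta-\varepsilon}n)$-approximation, even on trees of height $O(\log n)$ with $h\le n$ and $k\le2^{\log^\theta n}$. In particular, under this assumption SSC on trees has no $O(\log^{4-\varepsilon}n)$-approximation.*

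We hang many copies of a GST instance below a complete binary tree of free edges. A set pair selects $2^q$ subtrees of a common height $i$. Padding paths saturate the edges leaving these subtrees, so the last path must stay inside one of them.

A solution that does not encode a good Label Cover assignment must then concentrate its purchases, in a way that depends on $q$ and $i$. An energy argument shows that one unit of cost helps with only a few combinations $(q,i)$. The number of scales and the number of heights therefore multiply in the lower bound.

The same construction gives an unconditional bound for the cut relaxation SSC-LP, defined in Section 1.3.

**Theorem 1.2.** *For infinitely many $m$ and every integer $p$ with $13\log m\le p\le m/2$, there is an SSC instance with $k=2^p+1$ and $h\le n=2^{\Theta(m)}$, on a tree of height $O(\log n)$, for which SSC-LP has integrality gap*
$$\Omega\!\left(\frac{\log^3n\,\log k}{(\log\log n)^2}\right).$$
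*For $p=\lfloor m/2\rfloor$ this is $\Omega(\log^4n/(\log\log n)^2)$.*

#### 1.1.2 Approximation Algorithms

The next result matches the exponents in both theorems (see Section 2).

**Theorem 1.3.** *SSC on trees has a Las Vegas polynomial-time $O(\log^3n\log(hk))$-approximation. On trees of height $O(\log n)$ the ratio is $O(\log^2n\,\log(k\log n)\,\log(hk))$. Both ratios are relative to SSC-LP.*

To describe the underlying rounding, consider a tree with capacities $y\ge 0$ and view each edge as two opposite arcs. For a set $\Phi$ of arcs, let $y(\Phi)$ be the total capacity of the edges that have an arc in $\Phi$. A *$(\rho,\kappa)$-rounding* is a random edge set $J$ with two properties.

1. $\Pr[e\in J]\le\rho\,y_e$ for every edge $e$.
2. Whenever $y(\Phi)\le\kappa$ and $y$ supports a unit flow from a set $S$ to a disjoint set $T$ avoiding $\Phi$, the set $J$ contains a path from $S$ to $T$ avoiding $\Phi$ with probability at least $1/20$.

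For trees of height $O(\log n)$ and sets $\Phi$ made of whole edges, [CGL15] gives an $(O(\log^3n),\infty)$-rounding, up to the value of the constant success probability. See [CJ22, Lemma 2.5] for this formulation.

**Theorem 1.4.**

*(a) Every capacitated tree has an $(O(\log^3n),\infty)$-rounding that can be sampled in polynomial time.*

*(b) For every $\kappa\ge2$, every capacitated tree of height $O(\log n)$ has an $(O(\log^2n\log\kappa),\kappa)$-rounding that can be sampled in polynomial time.*

*(c) The trees of Theorem 1.2 have capacities in $[0,1]$ for which every $(\rho,k)$-rounding has $\rho=\Omega(\log^2n\log k/(\log\log n)^2)$. This holds even if $\Phi$ must consist of whole edges and $1/20$ is replaced by any positive constant.*

Thus the rounding of [CGL15] is nearly optimal in its general form, but it can be improved when the failed edges have small capacity. Their own application is of the latter kind, so we save a logarithm there.

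**Corollary 1.1.** *On general graphs, a Las Vegas polynomial-time algorithm provides $\Omega(k/\log n)$ paths per pair at $O(\log^3n\,(\frac{\log h}{k}+1))$ times the optimal cost of SSC.*

### 1.2 Related Work

GST on trees has an $O(\log n\log h)$-approximation [GKR00], with nearly matching hardness [HK03] and integrality gap [HKKSW07]. Hajiaghayi and Yun [HY26] recently obtained the same ratio on general graphs. For SC, Chekuri, Even, Gupta and Segev [CEGS11] gave ratio $O(\log^2n\log^2h)$, and a recent preprint gives $O(\log^3h)$ [Pre26, Corollary 8]. Theorem 1.1 rules out the latter ratio for SSC already on trees.

Chen, Laekhanukit, Liao and Zhang [CLLZ22] gave the first non-trivial approximation for SSC with no loss in connectivity. Its ratio is $O(k^2\log k\log^6n\,(k\log n+\log h))$. The polynomial hardness results in $k$ and $h$ [CGL15, LCLZ22] use graphs with many cycles and do not apply to trees.

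We borrow several ideas.

- Random partitions of labels come from the hardness of Set Cover [LY94, Fei98].
- Padding comes from [KKL04, CGL15].
- Playing geometric scales against each other is familiar from radio broadcast [ABLP91] and Unique Coverage [DFHS08].
- Our algorithm keeps the marking scheme of [CGL15], and it scales the LP by the remaining deficiency as in [GGP+94].

The main new step is to make scales and heights contribute multiplicatively (Lemma 3.2).

### 1.3 Preliminaries

#### 1.3.1 LP-Relaxation

SSC-LP minimizes $c(x)=\sum_ec(e)x_e$ over $x\in[0,1]^E$, subject to $x(\delta(Y))\ge k$ for all $i$ and all $S_i\subseteq Y\subseteq V\setminus T_i$. Equivalently, $x$ supports a flow of value $k$ for each pair separately. The LP can be solved in polynomial time.

#### 1.3.2 GKR Algorithm

**Lemma 1.1** ([GKR00]; see [CGL15, Lemma 1.3]). *Given a rooted tree with at most $n$ nodes and capacities $y\le1$, the polynomial-time procedure RoundGKR selects each edge $e$ with probability at most $y_e$. If $y$ supports a unit flow between a node set and the root that avoids a given edge set, then the selected edges contain such a path with probability $\Omega(1/\log n)$.*

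#### 1.3.3 Known Lower Bounds

A *Label Cover* instance $Q$ has a bipartite graph $(A\cup B,F)$, nonempty label sets $L_u\subseteq L$ for $u\in A\cup B$, and maps $\pi_{ab}:L_a\to L$ for $ab\in F$. Its *value* is the largest fraction of edges with $\pi_{ab}(\ell_a)=\ell_b$, over all choices of one label $\ell_u\in L_u$ per vertex.

**Lemma 1.2** ([ALMSS98, Raz98]). *Given $m$ and a 3-SAT formula of size $\eta$, one can construct in time $\eta^{O(m)}$ a Label Cover instance whose value is $1$ if the formula is satisfiable and at most $8^{-m}$ otherwise.*

We use the hardness of GST in its gap form.

**Lemma 1.3** ([HK03]). *For every fixed $\delta>0$, a randomized quasi-polynomial time reduction maps a 3-SAT formula of size $\eta$ to a number $C>0$ and a GST instance $\Gamma$ on a tree. If $N_0$ is the number of nodes plus the number of groups, then the height is $O(\log N_0)$ and $\log\eta\le\log^\delta N_0$. With probability at least $9/10$, we have $\mathrm{OPT}(\Gamma)\le C$ if the formula is satisfiable and $\mathrm{OPT}(\Gamma)\ge C\log^{2-\delta}N_0$ otherwise.*

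The condition on $\log\eta$ can always be arranged by padding the formula before applying the reduction.

**Lemma 1.4** ([HKKSW07]). *For infinitely many $h_0$, there is a GST instance with $h_0$ groups, on a tree of height $O(\log h_0)$ with $h_0^{O(\log\log h_0)}$ nodes, whose cut relaxation has integrality gap $\Omega(\log^2h_0)$.*

## 2 Approximation for SSC on Trees

### 2.1 Algorithm

A *trial* is a triple $(v,\varphi,U)$, where $U$ is a subtree containing the node $v$ and $\varphi\le1$ is a power of two. Given capacities $y$ and a family of trials, we activate each trial independently with probability $\varphi$. An active trial runs RoundGKR $\Theta(\log n)$ times on $U$, rooted at $v$, with capacities $\min\{1,2y_e/\varphi\}$. The output $J$ is the union of all selected edges.

We use one family of trials for each of the first two parts of Theorem 1.4.

**Family (a).** Remove a centroid of the tree and recurse on the remaining components. Let $P_v$ be the component of which $v$ was the centroid. Take all trials $(v,\varphi,P_v)$ with $\varphi\ge1/(4n)$.

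**Family (b).** Root the tree so that its height is $D=O(\log n)$. Let $G_v$ be the subtree below $v$, let $n_v$ be its number of nodes, and let $y_v$ be the capacity of the parent edge of $v$. Set $y_v=0$ at the root. Take all trials $(v,\varphi,U_{v,\varphi})$ with
$$\varphi\ge\max\left\{\frac{y_v}{16\kappa},\ \frac1{16n}\right\}.$$
Here $U_{v,\varphi}$ is obtained from $G_v$ by deleting $G_u$ for every proper descendant $u$ of $v$ with $y_u<\varphi\, n_u/(2n_v)$.

**Algorithm 1.**

1. Compute an optimal solution $x$ of SSC-LP and set $H\leftarrow\emptyset$.
2. For $d=2^{\lfloor\log k\rfloor},\dots,4,2,1$, repeat the following round $\Theta(d+\log(hk))$ times:
   - Set $y_e=1$ for $e\in H$ and $y_e=x_e/d$ for $e\notin H$.
   - Sample $J$ for these capacities and set $H\leftarrow H\cup J$.
3. Return $H$.

On arbitrary trees we use family (a). On trees of height $D=O(\log n)$ we use family (b) with $\kappa=2kD$.

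### 2.2 Analysis

We first bound the probability of selecting an edge.

**Lemma 2.1.** *Each edge $e$ lies in $O(\log^2n)$ trials of family (a) and in $O(\log n\log\kappa)$ trials of family (b). Each such trial selects $e$ with probability $O(\log n)\,y_e$.*

*Proof.* A trial selects $e$ with probability at most $\varphi\cdot O(\log n)\cdot2y_e/\varphi$. In family (a), the edge lies in $O(\log n)$ components $P_v$, and each has $O(\log n)$ trials.

For family (b), define the *level* of a trial $(v,\varphi,U)$ as $\log(\varphi/n_v)$. All levels lie in $[-\log(16n^2),0]$. Suppose that $(v,\varphi,U)$ and $(v',\varphi',U')$ both contain $e$, with $v'$ strictly below $v$. Then $v'$ was not deleted from $U$, so
$$\frac{\varphi}{n_v}\le\frac{2y_{v'}}{n_{v'}}\le32\kappa\,\frac{\varphi'}{n_{v'}}.$$

List from top to bottom the at most $D$ nodes that have a trial containing $e$. Let $\alpha_j\le\beta_j$ be the extreme levels of these trials at the $j$-th node. That node has at most $\beta_j-\alpha_j+1$ such trials, and the inequality above gives $\beta_j\le\alpha_{j+1}+\log(32\kappa)$. The total telescopes to at most $\log(16n^2)+D\log(64\kappa)$. ∎

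**Lemma 2.2.** *Suppose that $y$ supports a unit flow from $S$ to $T$ avoiding $\Phi$. For family (b), suppose also that $y(\Phi)\le\kappa$. Then $J$ contains a path from $S$ to $T$ avoiding $\Phi$ with probability at least $1/20$.*

*Proof.* Call a trial $(v,\varphi,U)$ *useful* if the capacities $2y$ support in $U$ a flow of value $\varphi$ from $S$ to $v$, and separately one from $v$ to $T$, both avoiding $\Phi$.

For an active useful trial, apply Lemma 1.1 twice. First forbid the edges whose arc towards $v$ is in $\Phi$, and then those whose arc away from $v$ is in $\Phi$. With $\Theta(\log n)$ repetitions, both paths are found with probability at least $1/2$. Their concatenation contains the required path.

It is therefore enough to find distinct useful trials with $\sum\varphi\ge1/8$, since $1-e^{-1/16}>1/20$. Decompose the unit flow into weighted paths.

*Family (a).* Assign each path to the first of its nodes that is removed as a centroid. A path assigned to $v$ lies in $P_v$. Let $\varphi_v$ be the weight assigned to $v$. The nodes with $\varphi_v\ge1/(2n)$ carry weight at least $1/2$. Rounding their weights down to powers of two gives useful trials with $\sum\varphi\ge1/4$.

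*Family (b).* Initially each path is held by its highest node. Process the nodes bottom-up, and let $\varphi_v$ be the weight held by $v$ when it is processed. Hand all these paths to the parent of $v$ if $v$ is not the root, $\varphi_v\le y_v$, and the parent edge has no arc in $\Phi$. Otherwise $v$ keeps them and is called a *hub*. The weights of the hubs sum to $1$.

For each path kept by a hub $v$, follow it from $S$ to its highest node and continue upwards to $v$. On the parent edge of a node $u$, the original portions have weight at most $y_u$. The extensions also have weight at most $y_u$, by the rule for handing over. Hence $2y$ supports in $G_v$ a flow of value $\varphi_v$ from $S$ to $v$ avoiding $\Phi$. The same holds from $v$ to $T$.

If a hub has $\varphi_v<y_v/(4\kappa)$, then its parent edge has an arc in $\Phi$. Such hubs carry weight at most $y(\Phi)/(4\kappa)\le1/4$. Hubs with $\varphi_v<1/(4n)$ carry at most $1/4$ as well.

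For every other hub, choose a power of two $\varphi\in(\varphi_v/4,\varphi_v/2]$. The trial $(v,\varphi,U_{v,\varphi})$ belongs to the family. The maximal subtrees $G_u$ deleted from it are disjoint, so each of the two flows loses at most
$$\sum_u2y_u\le\sum_u\varphi\, n_u/n_v\le\varphi.$$
At least $\varphi_v-\varphi\ge\varphi$ remains, and the trial is useful. These trials have $\sum\varphi\ge1/8$. ∎

Lemmas 2.1 and 2.2 prove Theorem 1.4(a) and (b). We next measure the progress of Algorithm 1. The *deficiency* of a pair is $k$ minus its maximum number of edge-disjoint paths in $H$.

**Lemma 2.3.** *If a pair has deficiency at least $d$ before a round with parameter $d$, then the round decreases its deficiency with probability at least $1/20$.*

*Proof.* Orient a maximum family of edge-disjoint paths in $H$ from $S_i$ to $T_i$. Let $f_0$ be its flow and $\Phi$ its set of arcs. If the height is $D$, then $y(\Phi)\le2kD$.

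Let $f$ be a flow of value $k$ supported by $x$. The difference $f-f_0$ is conserved outside $S_i\cup T_i$ and has net outflow at least $d$ from $S_i$. Decompose it into paths along its positive arcs. The paths from $S_i$ to $T_i$ have total weight at least $d$. They avoid $\Phi$ because $x\le1$, and they load each $e\notin H$ by at most $x_e$. Scaled to total weight $1$, they form a flow supported by $y$.

By Lemma 2.2, with probability at least $1/20$ the set $J$ contains a path from $S_i$ to $T_i$ avoiding $\Phi$. This is an augmenting path for $f_0$. ∎

*Proof of Theorem 1.3.* We claim that all deficiencies are below $2d$ when phase $d$ starts and below $d$ when it ends. The first condition holds initially. In phase $d$, a pair needs at most $d$ successful rounds. Lemma 2.3 holds conditionally on the past, so a Chernoff bound shows that the pair fails in this phase with probability at most $1/(8hk)$. Hence the output is feasible with probability at least $7/8$.

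With a $(\rho,\kappa)$-rounding, a round of phase $d$ adds edges of expected cost at most $\rho\,c(x)/d$. The expected total is
$$\rho\,c(x)\sum_dO\!\left(1+\frac{\log(hk)}d\right)=O(\rho\log(hk))\,c(x).$$
Substitute the two values of $\rho$. Repeating until the output is feasible and costs at most four times this bound gives a Las Vegas algorithm. ∎

*Proof of Corollary 1.1.* The algorithm of [CGL15, Section 2] performs $O(\log h+k)$ rounds. Each samples a capacitated tree of polynomial size and height $O(\log n)$ and rounds it. Their analysis uses two facts about the rounding.

- If each tree edge is selected with probability at most $\rho y_e$, then a round has expected cost $O(\rho\log n/k)\,c(x)$ (proof of their Lemma 2.1).
- Given an edge set of capacity below $1/2$ and a unit flow avoiding it, the rounding finds a path avoiding it with constant probability (proof of their Lemma 2.3).

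Theorem 1.4(b) with $\kappa=2$ supplies both facts with $\rho=O(\log^2n)$. ∎

## 3 Approximation Hardness of SSC on Trees

The reduction has two steps. We first turn a Label Cover instance $Q$ into a covering problem on the leaves of a binary tree. We then attach GST gadgets and padding to obtain an SSC instance.

The parameters are integers $m\ge128$ and $p$, with
$$s=\lceil6\log m\rceil,\qquad 2s\le p\le m/2,\qquad k=2^p+1,\qquad W=\frac{p\,m^2}{512\,s}.$$
Note that $W\le m^3$.

### 3.1 Base Instance

The *backbone* is a complete binary tree of height $m$ with root $r$. Its $2^m$ leaves are called *sites* and have height $0$.

A *slot* is a triple $\sigma=(z,u,\ell)$, where $z$ is a site, $u\in A\cup B$ and $\ell\in L_u$. Its weight is
$$w_\sigma=\frac{\deg_Q(u)}{2^m|F|}.$$

A *test* is a tuple $(ab,q,i,R)$, where $ab\in F$, the integers $q$ and $i$ satisfy $p/2<q\le p$ and $0\le i\le m-p-2$, and $R$ is a backbone node of height $i+q+2$. Write $M=2^q$. Then $M\ge m^6$, and $R$ has exactly $4M$ descendants of height $i$.

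A random *demand* for this test is drawn as follows.

1. Choose distinct nodes $v_1,\dots,v_M$ uniformly among these $4M$ descendants. We call them the *blocks* of the demand.
2. For each $j$, choose two independent uniform sites $z_j,z'_j$ in the subtree of $v_j$.
3. Independently, choose a uniform function $f:L\to\{1,\dots,M\}$.

The *left slots* of block $j$ are the slots $(z_j,a,\ell)$ with $f(\pi_{ab}(\ell))=j$. Its *right slots* are the slots $(z'_j,b,\ell)$ with $f(\ell)=j$. A set $X$ of slots *serves* the demand if it contains a left slot and a right slot of the same block.

Fix a set $X$ of slots and an edge $ab$. The edge is *consistent* if $X$ contains slots $(z,a,\ell)$ and $(z',b,\ell')$, at any sites, with $\pi_{ab}(\ell)=\ell'$.

Let $\lambda(z)$ be the number of slots of $X$ at site $z$ that belong to $a$ or $b$. Let $\bar\lambda_{ab}$ be its average over all sites. The weights were chosen so that
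$$w(X)=\mathbb E_{ab\in F}\,[\bar\lambda_{ab}].\tag{1}$$

For a given $q$, put $\xi(z)=\min\{1,\lambda(z)/M\}$. For a backbone node $v$, let $\xi(v)$ be the average of $\xi$ over the sites in its subtree. The *energy* of the test $(ab,q,i,R)$ is $\sum_v\xi(v)^2$, summed over the $4M$ descendants of $R$ of height $i$.

**Lemma 3.1.** *If $ab$ is not consistent and the test $(ab,q,i,R)$ has energy at most $m$, then $X$ fails to serve a random demand for this test with probability at least $2^{-81m}$.*

*Proof.* We reveal the demand in three steps.

*The blocks.* At most $64m\le2M$ of the $4M$ candidates have $\xi(v)>1/8$. The blocks avoid all of them with probability at least
$$\prod_{t=0}^{64m-1}\frac{3M-t}{4M-t}\ge2^{-64m}.$$
Fix such a choice of blocks.

*The left side.* Let $\Pi$ be the image under $\pi_{ab}$ of the labels of $a$ that occur in $X$. Let $\Lambda$ be the set of labels of $b$ that occur in $X$. Since $ab$ is not consistent, $\Pi\cap\Lambda=\emptyset$.

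Reveal the sites $z_j$ and the values of $f$ on $\Pi$. This determines the set $I$ of indices $j$ for which $X$ contains a left slot of block $j$. A union bound over the labels at $z_j$ gives $\Pr[j\in I]\le\xi(v_j)$. Hence
$$\mathbb E|I|\le M/8,\qquad \mathbb E\sum_{j\in I}\xi(v_j)\le\sum_j\xi(v_j)^2\le m.$$
By Markov's inequality, with probability at least $1/2$ we have both $|I|\le M/2$ and $\sum_{j\in I}\xi(v_j)\le4m$. Fix such an outcome.

*The right side.* The sites $z'_j$ and the values of $f$ on $\Lambda$ are still independent and uniform. Given the sites, let $t_\ell$ count the indices $j\in I$ with $(z'_j,b,\ell)\in X$. Then $t_\ell\le M/2$ and $\sum_\ell t_\ell\le\sum_{j\in I}\lambda(z'_j)$. Since $1-t\ge4^{-t}$ on $[0,1/2]$, the demand is unserved with probability
$$\prod_{\ell\in\Lambda}\left(1-\frac{t_\ell}M\right)\ge\prod_{j\in I}4^{-\lambda(z'_j)/M}.$$

Every site satisfies $4^{-\lambda(z)/M}\ge1-2\xi(z)$. Averaging over the independent sites $z'_j$, the probability is therefore at least
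$$\prod_{j\in I}\bigl(1-2\xi(v_j)\bigr)\ge\prod_{j\in I}16^{-\xi(v_j)}\ge2^{-16m}.$$

The three steps together give $2^{-64m}\cdot\frac12\cdot2^{-16m}\ge2^{-81m}$. ∎

The next lemma shows that it is expensive to have high energy in every test.

**Lemma 3.2.** *If every test of the edge $ab$ has energy greater than $m$, then $\bar\lambda_{ab}\ge W$.*

*Proof.* We may assume that $\bar\lambda_{ab}\le m^3$.

*Summing over heights.* Fix $q$, and let $\mathcal E_i$ be the average of $\xi(v)^2$ over all backbone nodes of height $i$. We claim that
$$\mathcal E_i-\mathcal E_{i+s}\ge\frac m{16M}\qquad\text{for }0\le i\le m-p-2.\tag{2}$$

Consider a node $R$ of height $i+q+2$, and note that $s\le q$. Let $\mathcal E_i(R)$ and $\mathcal E_{i+s}(R)$ be the same averages restricted to the descendants of $R$. Convexity gives $\mathcal E_i(R)\ge\mathcal E_{i+s}(R)$. The hypothesis gives $\mathcal E_i(R)>m/(4M)$.

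For at least half of the nodes $R$, the average of $\lambda$ below $R$ is at most $2m^3$, so that $\xi(R)\le2m^3/M$. Such a node has $4M/2^s$ descendants $v$ of height $i+s$. Their values $\xi(v)$ average to $\xi(R)$, so each is at most $(4M/2^s)\,\xi(R)$. Consequently
$$\mathcal E_{i+s}(R)\le\frac{4M}{2^s}\,\xi(R)^2\le\frac{16m^6}{2^sM}\le\frac{16}M\le\frac m{8M}.$$
Thus $\mathcal E_i(R)-\mathcal E_{i+s}(R)$ is at least $m/(8M)$ for half of the nodes $R$ and nonnegative for the rest. This proves (2).

Add (2) over the multiples $i$ of $s$ in $[0,m-p-2]$. There are at least $m/(4s)$ of them, so $\mathcal E_0\ge m^2/(64sM)$. Multiplying by $M=2^q$, we obtain
$$\mathbb E_z\,\min\left\{2^q,\ \frac{\lambda(z)^2}{2^q}\right\}\ge\frac{m^2}{64s}.\tag{3}$$

*Summing over scales.* Every $t\ge0$ satisfies $\sum_{q\ge0}\min\{2^q,t^2/2^q\}\le4t$. Indeed, the terms with $2^q\le t$ and those with $2^q>t$ form two geometric series, each of sum at most $2t$. Adding (3) over the at least $p/2$ values of $q$ gives $4\bar\lambda_{ab}\ge pm^2/(128s)$. ∎

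Let $\nu$ be the number of slots and $\tau$ the number of tests. The *base instance* consists of $2^{81m}(\nu+\tau+4)$ independent random demands for each test.

**Lemma 3.3.** *If $Q$ has value $1$, then some set of slots of weight $2$ serves every demand. If $Q$ has value at most $8^{-m}$, then with probability at least $9/10$ every set of slots serving the whole base instance has weight at least $W/2$.*

*Proof.* Suppose that the labels $\ell_u$ satisfy every edge. Take the slots $(z,u,\ell_u)$ for all $z$ and $u$. They have total weight $2$, and they serve a demand for $ab$ in block $f(\ell_b)$.

For the second claim, apply Lemma 3.1 and take a union bound over all sets $X$ and all tests. Except with probability $2^\nu\tau e^{-(\nu+\tau+4)}<1/10$, the following holds for every $X$ that serves the base instance: all tests of all inconsistent edges have energy greater than $m$. By Lemma 3.2, every edge with $\bar\lambda_{ab}<W$ is then consistent.

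Suppose that such a set has $w(X)<W/2$. By (1), at least half of the edges have $\bar\lambda_{ab}<W\le m^3$. Each of these edges is consistent, and each of its endpoints has at most $2^mm^3$ labels occurring in $X$.

Give every vertex an independent uniform label among those occurring for it in $X$, or any label if there is none. The expected fraction of satisfied edges is at least $\frac12\,4^{-m}m^{-6}>8^{-m}$, a contradiction. ∎

### 3.2 Padding Scheme

Let $\Gamma$ be a GST instance on a tree, with $h_0$ groups. We extend the backbone to a tree $G$.

- For every slot $\sigma=(z,u,\ell)$, add a copy $\Gamma_\sigma$ of $\Gamma$ with costs multiplied by $w_\sigma$. Join its root to $z$ by a new edge.
- Attach a new leaf $v^\circ$ to every backbone node $v$.
- Attach at least $k$ dummy leaves to $r$, and enough of them to ensure $n\ge h$.

All edges outside the copies $\Gamma_\sigma$ have cost $0$. We assume that every solution contains them.

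For every demand of the base instance and every group $g$ of $\Gamma$, we create one pair $(S,T)$.

- $S$ consists of the copies of $g$ in all left slots of the demand, the leaves $v_1^\circ,\dots,v_M^\circ$, and $k-M-1$ dummy leaves.
- $T$ consists of the copies of $g$ in all right slots, the parents of $v_1,\dots,v_M$, and $r$.

The two sets are disjoint. The instance has size $2^{O(m)}\,\mathrm{poly}(|Q|,|\Gamma|)$, and its height is at most $m+1$ plus the height of $\Gamma$.

For a subgraph $H$, let $X_g(H)$ be the set of slots $\sigma$ in which $H$ connects the copy of $g$ to the root of $\Gamma_\sigma$.

**Lemma 3.4.** *$H$ has $k$ edge-disjoint paths for the pair of a demand and a group $g$ if and only if $X_g(H)$ serves the demand.*

*Proof.* There are always $k-1$ edge-disjoint *padding paths*. They are the $k-M-1$ edges from the chosen dummy leaves to $r$, and the $M$ paths from $v_j^\circ$ through $v_j$ to its parent. If $X_g(H)$ serves the demand in block $j$, then the two slots give one more path. It lies in the subtree of $v_j$ and uses no padding edge.

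Suppose now that the demand is not served. Delete the $k-M-1$ chosen dummy edges, and one more edge for each block $j$, as follows.

- If $X_g(H)$ contains no left slot of block $j$, delete $v_j^\circ v_j$. This isolates $v_j^\circ$. Every other node of $S$ below $v_j$ is confined to its own copy of $\Gamma$, which contains no node of $T$.
- Otherwise $X_g(H)$ contains no right slot of block $j$. Delete the parent edge of $v_j$, so that no path leaves its subtree. Every node of $T$ in this subtree is confined to its own copy of $\Gamma$, which contains no node of $S$.

Every node of $S$ is a chosen dummy leaf or lies below a block. Hence these $k-1$ edges separate $S$ from $T$ in $H$. ∎

**Lemma 3.5.** *If $Q$ has value $1$, then the SSC instance has $\mathrm{OPT}\le2\,\mathrm{OPT}(\Gamma)$. If $Q$ has value at most $8^{-m}$, then with probability at least $9/10$,*
$$\mathrm{OPT}\ge\frac{W}{2(1+\ln h_0)}\,\mathrm{OPT}(\Gamma).$$

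*Proof.* In the first case, buy an optimal solution of $\Gamma$ in each slot of the set given by Lemma 3.3. This is feasible by Lemma 3.4.

In the second case, assume the conclusion of Lemma 3.3 and let $H$ be feasible. Let $H_\sigma\subseteq\Gamma$ be the part bought in slot $\sigma$, so that $c(H)=\sum_\sigma w_\sigma c_\Gamma(H_\sigma)$. By Lemmas 3.3 and 3.4, every group $g$ has $w(X_g(H))\ge W/2$.

Regard $H_\sigma$ as a set of cost $c_\Gamma(H_\sigma)$ that covers the groups it connects to the root. The coefficients $2w_\sigma/W$ form a fractional cover of all groups, of cost $2c(H)/W$. By the greedy bound for Set Cover [Chv79], some integral cover costs at most $1+\ln h_0$ times as much. Its union is a solution of $\Gamma$. ∎

*Proof of Theorem 1.1.* We may assume $\varepsilon<1$. Given a sufficiently large formula of size $\eta$, obtain $\Gamma$ and $C$ from Lemma 1.3 with $\delta=\varepsilon/10$. Put $m=\lceil\log N_0\rceil$ and $p=\lfloor m^\theta/2\rfloor$, so that $2s\le p\le m/2$. Obtain $Q$ from the same formula by Lemma 1.2, and build the SSC instance above.

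The construction takes quasi-polynomial time, and
$$m\le\log n=O(m\log\eta)=O(m^{1+\delta}).$$
The tree has height $O(\log n)$. We also have $h\le n$ and $k\le2^{m^\theta}\le2^{\log^\theta n}$.

By Lemmas 1.3 and 3.5, the following holds with probability at least $4/5$. A satisfiable formula gives $\mathrm{OPT}\le2C$, while an unsatisfiable one gives
$$\mathrm{OPT}\ge\Omega\!\left(\frac{W\,m^{2-\delta}}{m}\right)C=\Omega\!\left(\frac{m^{3+\theta-\delta}}{\log m}\right)C.$$

Since $(1+\delta)(3+\theta-\varepsilon)<3+\theta-\delta$, the gap grows faster than $\log^{3+\theta-\varepsilon}n$. An algorithm as in the statement, amplified to succeed with probability $9/10$, would thus decide 3-SAT in quasi-polynomial time with error at most $3/10$. ∎

## 4 Unconditional Lower Bounds

We apply the same construction to a Label Cover instance that has value $0$ but offers many labels on both sides of every block.

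*Proof of Theorem 1.2.* Take $\Gamma$ from Lemma 1.4, with optimal fractional solution $x^\Gamma$, and put $m=\lceil\log h_0\cdot\log\log h_0\rceil$. For large $m$, the assumption on $p$ implies $2s\le p\le m/2$.

Let $Q$ have a single edge $ab$ and disjoint label sets $L_a,L_b$ of size $2^m$. Let $L=L_a\cup L_b$ and $\pi_{ab}(\ell)=\ell$. The value of $Q$ is $0$. The resulting SSC instance has $n=2^{\Theta(m)}$ nodes and height $O(m)$.

Call a demand *balanced* if every block has at least $2^{m-1}/M$ left slots and at least $2^{m-1}/M$ right slots. Since $M\le2^{m/2}$, a Chernoff bound shows that a demand is unbalanced with probability at most $2M\exp(-2^{m/2}/8)$. There are only $2^{O(m)}$ demands. For large $m$, we can therefore fix an outcome in which all demands are balanced and the lower bound of Lemma 3.5 holds.

Set $x=2^{1-m}x^\Gamma$ inside every copy of $\Gamma$, and $x=1$ elsewhere. The slots have total weight $2^{m+1}$, so $c(x)=4c_\Gamma(x^\Gamma)$.

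Each copy supports a flow of value $2^{1-m}$ between any group and its site. By balance, each block supports a flow of value $1/M$ from the copies of $g$ in its left slots to those in its right slots. These $M$ flows stay in disjoint subtrees and use no padding edge. Together with the $k-1$ padding paths, they show that $x$ is feasible.

As $\log h_0=\Theta(m/\log m)$, the integrality gap is at least
$$\frac{W}{8(1+\ln h_0)}\cdot\frac{\mathrm{OPT}(\Gamma)}{c_\Gamma(x^\Gamma)}=\Omega(W\log h_0)=\Omega\!\left(\frac{p\,m^3}{\log^2m}\right).\qquad∎$$

*Proof of Theorem 1.4(c).* Use the tree and the capacities $x$ just constructed. For each pair, keep only the terminals inside the copies of $\Gamma$, and let $\Phi$ consist of the parent edges of its blocks. Then $x(\Phi)=M\le k$, and the previous proof gives a unit flow between these terminals that avoids $\Phi$.

Any path between them that avoids $\Phi$ joins a left slot to a right slot of one block. By Lemma 3.4, such a path and the free edges satisfy the pair.

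Take $O(\log h)$ independent samples of a $(\rho,k)$-rounding and add the free edges. The result is feasible with probability at least $3/4$. By Markov's inequality, it costs $O(\rho\log h)\,c(x)$ with probability at least $3/4$. Hence $\mathrm{OPT}=O(\rho\log n)\,c(x)$. Comparing this with the bound on $\mathrm{OPT}/c(x)$ above proves the claim. ∎

## 5 Discussions and Open Problems

For polynomially many pairs, and unless NP has randomized quasi-polynomial time algorithms, the best approximation ratio for SSC on trees has exponent exactly $4$ in $\log n$. On trees of logarithmic height with $k\le2^{\log^\theta n}$, the exponent is $3+\theta$ for every fixed $0<\theta\le1$.

Our refined upper bound needs logarithmic height. It would be interesting to obtain the same dependence on $k$ on all trees. A factor $(\log\log n)^2$ also remains between the upper and lower bounds on the integrality gap.

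Finally, the padding in Section 3 supplies $k-1$ paths for free, so our hardness result concerns exact connectivity. It does not decide whether the cost in Corollary 1.1 can be reduced further.
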